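# A short proof that optimal mechanism design is hard for a unit-demand buyer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Diakonikolas, Orfanou, Paparas, Sun, and Yannakakis proved that, unless $\mathrm{P}^{\mathrm{NP}}=\mathrm{P}^{\#\mathrm{P}}$, no randomized polynomial-time algorithm implements a revenue-optimal mechanism for a unit-demand buyer whose values are independent and have support size 3. We give a short proof of this theorem. The proof also yields hardness for support size 2, under the weaker assumption $\mathrm{P}\ne\mathrm{P}^{\#\mathrm{P}}$. It rests on one revenue formula for a simple family of instances, and on two standard facts: counting subset sums is #P-hard, and convex optimization reduces to membership testing. The same formula recovers the exponential lower bound of Chen et al. on menu size.

**Key words.** optimal mechanism design, unit-demand buyer, lottery pricing, #P-hardness

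**AMS subject classification.** 68Q17

## 1. Introduction

A seller with one item and one buyer maximizes revenue by posting a price [Mye81]. With two or more items, lotteries can earn more than prices, even if the buyer wants at most one item [Tha04]. The best menu of lotteries is the solution of a linear program, which has polynomial size when the buyer's possible valuations are listed explicitly [BCKW15].

This paper concerns a unit-demand buyer with *independent* values. An instance $I$ lists, for each item, finitely many nonnegative rational values and their rational probabilities. The number of valuations is then exponential, so we ask an algorithm to handle just one valuation at a time. We say that a randomized algorithm $\mathcal A$ *implements optimal mechanisms for support size $k$* if the following hold.

1. Every run of $\mathcal A$ halts in polynomial time.
2. Let $I$ be an instance in which each item has exactly $k$ possible values. For each valuation $\mathbf v$ in its support, $\mathcal A(I,\mathbf v)$ returns an item (or none) and a payment, and the map $\mathbf v\mapsto\mathcal A(I,\mathbf v)$ is an optimal mechanism for $I$.

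Our purpose is to give a simple proof of the following theorem of Chen et al.

**Theorem 1.1** ([CDO+22, Theorem 1.4]). *If some algorithm implements optimal mechanisms for support size 3, then $\mathrm{P}^{\mathrm{NP}}=\mathrm{P}^{\#\mathrm{P}}$.*

We first prove a result for two-point distributions, which to our knowledge is new.

**Theorem 1.2.** *If some algorithm implements optimal mechanisms for support size 2, then $\mathrm{P}=\mathrm{P}^{\#\mathrm{P}}$.*

The hard instances of [CDO+22] mix supports of sizes 2 and 3, so "size 3" there means "at most 3." In that reading, Theorem 1.2 already implies their theorem. A short padding argument gives Theorem 1.1 for supports of size exactly 3.

Their menu size bound also follows from our main lemma in a few lines.

**Theorem 1.3** ([CDO+22, Theorems 1.1 and 4.7]). *Let $n\ge3$. Take $n$ items with values in $\{1,2\}$ and one item with values in $\{0,n+2\}$, each independently high with probability $1/n^2$. Then every optimal menu contains at least $2^n-n-1$ lotteries.*

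### 1.1. Related work

The only earlier proof of Theorem 1.1 that we know is the one in [CDO+22, section 5]. It uses $n$ three-valued items and two auxiliary items. In 33 numbered statements, it characterizes the optima of a relaxed linear program on four classes of valuations, tunes the parameters to encode a counting problem, and verifies the omitted constraints.

We use no result of that paper, but we take several ideas from it. Our instances are those of its section 4, with the low values allowed to vary. Our bound (3.6) is the calculation of its section 3. Utilities that are the maximum of a constant and a subset sum also appear there.

The remaining ingredients have precedents too. Summing incentive constraints between neighboring types, as in (3.2), is a case of the flow duality of [DDT14, CDW21]; in [DDT14] it gives hardness for an *additive* buyer with support size 2. The minimum in (3.3) has the form of conditional value-at-risk [RU00]. Gopalan, Nisan, and Roughgarden [GNR15] used the reduction from optimization to membership to show that recognizing feasible interim allocation rules and Chow parameters is #P-hard. Our convex body is a relative of their Chow polytope, and we borrow their strategy. The reduction is discussed for dual norms in [FL16].

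For an additive buyer with i.i.d. values of growing support, Liu, Liu, and Wang [LLW26] also read a #P-hard answer from the allocation of the lowest type. They control added rare values by an argument of the kind used in our section 5.3.

### 1.2. Ideas behind the proofs

We take $n$ items with a common high value and one more valuable extra item. Serving the lowest type earns money from that type, but leaves a rent to all the others. Let $w_i$ be the rent that the lowest type's lottery gives for having item $i$ high. We show that the best revenue consistent with $\mathbf w$ is
$$R_0+\delta\big(\mathbf y\cdot\mathbf w-F(\mathbf w)\big).$$
Here $R_0$ and $\delta>0$ are constants, $\mathbf y$ can be made any nonnegative rational vector, and $F$ can be made arbitrarily close to a fixed norm $N$ that is #P-hard to evaluate.

Much of the work in [CDO+22] goes into forcing the optimal utilities to encode given integers. We never need to know the optimal $\mathbf w$. We ask only whether it is zero, that is, whether the lowest type is served. By the formula, this tests whether $\mathbf y$ lies in the unit ball of the norm dual to $N$. Polynomially many such tests suffice to evaluate $N$.

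**Organization.** Section 2 contains the definitions and the two facts that we cite. Section 3 proves the revenue formula. Section 4 deduces Theorem 1.3 and is not needed later. Section 5 proves Theorems 1.2 and 1.1.

## 2. Preliminaries

We write $w(S)=\sum_{i\in S}w_i$ and $z^+=\max\{z,0\}$. The Euclidean norm is $\|\cdot\|$, and $B(\mathbf y,\epsilon)$ is the closed Euclidean ball of radius $\epsilon$ around $\mathbf y$. The vector of absolute values of the entries of $\mathbf w$ is $|\mathbf w|$. Numbers are encoded in binary, and hardness refers to polynomial-time Turing reductions.

### 2.1. Mechanisms and their linear program

A *type* is a valuation $\mathbf v$ in the support of the instance. A mechanism gives type $\mathbf v$ item $i$ with probability $q_i(\mathbf v)\ge0$, where $\sum_iq_i(\mathbf v)\le1$, and charges $\mathrm{pay}(\mathbf v)$ in expectation. The utility of $\mathbf v$ is $u(\mathbf v)=\mathbf v\cdot\mathbf q(\mathbf v)-\mathrm{pay}(\mathbf v)$. The mechanism is *feasible* if it is individually rational and truthful:
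$$u(\mathbf v)\ge0\quad\text{and}\quad u(\mathbf v')\ge u(\mathbf v)+(\mathbf v'-\mathbf v)\cdot\mathbf q(\mathbf v)\qquad\text{for all types }\mathbf v,\mathbf v'.\tag{2.1}$$
It is *optimal* if it maximizes the revenue $\mathbb E[\mathrm{pay}(\mathbf v)]$ among feasible mechanisms. Its *menu* is the set of lotteries $(\mathbf q(\mathbf v),\mathrm{pay}(\mathbf v))$.

### 2.2. Two standard facts

**Fact 2.1** (see, e.g., [FH09]). *Given positive integers $g_1,\dots,g_m,t$, it is #P-hard to count the sets $S\subseteq[m]$ with $g(S)=t$.*

A *weak membership oracle* for $K\subseteq\mathbb R^n$ receives $\mathbf y\in\mathbb Q^n$ and a rational $\epsilon>0$. It must say yes if $B(\mathbf y,\epsilon)\subseteq K$, and no if $\mathrm{dist}(\mathbf y,K)>\epsilon$. Otherwise it may give either answer.

**Fact 2.2** (Yudin and Nemirovskii; see [GLS88, section 4.3]). *There is a deterministic polynomial-time oracle algorithm for the following task. It is given rationals $0<\epsilon<r\le R$, a vector $\mathbf w\in\mathbb Q^n$, and a weak membership oracle for a compact convex set $K$ with $B(\mathbf 0,r)\subseteq K\subseteq B(\mathbf 0,R)$. It returns a point $\mathbf y$ with $\mathrm{dist}(\mathbf y,K)\le\epsilon$ such that $\mathbf w\cdot\mathbf z\le\mathbf w\cdot\mathbf y+\epsilon$ whenever $B(\mathbf z,\epsilon)\subseteq K$.*

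By convexity, every $\mathbf z\in(1-\epsilon/r)K$ satisfies $B(\mathbf z,\epsilon)\subseteq K$. Hence $\mathbf w\cdot\mathbf y$ is within $\epsilon(1+\|\mathbf w\|R/r)$ of $\max_{\mathbf z\in K}\mathbf w\cdot\mathbf z$. So the oracle lets us compute this maximum in polynomial time, up to any additive error specified in binary.

## 3. A common high value and one extra item

Fix $p,\delta,d_1,\dots,d_n\in(0,1)$ and $s>0$, and consider the following instance.

- Item $i\in[n]$ has value $1$ with probability $p$, and value $1-d_i$ otherwise.
- Item $n+1$ has value $1+s$ with probability $\delta$, and value $0$ otherwise.

If $S\subseteq[n]$ is the set of high items among the first $n$, we call the type $S$ when item $n+1$ is low and $S^*$ when it is high. These types have probabilities $(1-\delta)\pi(S)$ and $\delta\pi(S)$, where $\pi(S)=p^{|S|}(1-p)^{n-|S|}$. The lowest type is $\emptyset$. Pricing each item at its high value collects from every other type its largest value, and earns
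$$R_0=(1-\delta)(1-\pi(\emptyset))+\delta(1+s).$$

Let $\rho=p/(1-p)$, and define
$$c(S)=\pi(S)\Big(1+\sum_{i\in S}\frac s{d_i}-\rho\sum_{i\in[n]\setminus S}\frac s{d_i}\Big).\tag{3.1}$$
Since $\pi(S\cup\{i\})=\rho\,\pi(S)$ for $i\notin S$, every function $f$ on subsets of $[n]$ satisfies
$$\sum_S\pi(S)\Big(f(S)+\sum_{i\in S}\frac s{d_i}\big(f(S)-f(S\setminus\{i\})\big)\Big)=\sum_Sc(S)f(S).\tag{3.2}$$
Taking $f\equiv1$ shows that $\sum_Sc(S)=1$. For $\mathbf w\in\mathbb R^n_{\ge0}$, we can therefore define
$$F(\mathbf w)=\min_{\theta\ge0}\sum_Sc(S)\max\{\theta,w(S)\}=\min_{\theta\ge0}\Big(\theta+\sum_{S\ne\emptyset}c(S)\,(w(S)-\theta)^+\Big).\tag{3.3}$$
The minimum is attained, and every minimizer satisfies $\theta\le w([n])$. Also $F(\lambda\mathbf w)=\lambda F(\mathbf w)$ for $\lambda\ge0$. Finally, let
$$y_i=\frac{1-\delta}{\delta}\Big(\pi(\emptyset)\Big(\frac1{d_i}-1\Big)-p\Big)\qquad\text{for }i\in[n].\tag{3.4}$$

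**Lemma 3.1.** *Assume that $c(S)>0$ for all $S\ne\emptyset$. Let $\mathbf x\in\mathbb R^n_{\ge0}$ satisfy $x([n])\le1$, and put $w_i=d_ix_i$. Among feasible mechanisms with $q_i(\emptyset)=x_i$ for all $i\in[n]$, the maximum revenue is*
$$R_0+\delta\big(\mathbf y\cdot\mathbf w-F(\mathbf w)\big),$$
*and it is attained with nonnegative payments. Every such mechanism that attains it satisfies, for some minimizer $\theta$ in (3.3) and all $S\subseteq[n]$,*
$$d_i\,q_i(S^*)=\begin{cases}\min\{w_i,(w(S)-\theta)^+\}&\text{if }i\in S,\\0&\text{if }i\in[n]\setminus S.\end{cases}\tag{3.5}$$

*Proof. Upper bound.* Let $\theta=u(\emptyset^*)\ge0$. Applying (2.1) with $\mathbf v=\emptyset$ and with $\mathbf v=\emptyset^*$ gives
$$u(S)\ge w(S)\qquad\text{and}\qquad u(S^*)\ge\max\{\theta,w(S)\}.$$
Type $\emptyset$ pays at most $\sum_i(1-d_i)x_i=\sum_i(1/d_i-1)w_i$, and a type $S\ne\emptyset$ pays at most $1-w(S)$. As $\sum_S\pi(S)w(S)=p\,w([n])$, we get
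$$\sum_S\pi(S)\,\mathrm{pay}(S)\le1-\pi(\emptyset)+\frac\delta{1-\delta}\,\mathbf y\cdot\mathbf w.\tag{3.6}$$

Type $S^*$ values its lottery at no more than $1+s-s\sum_{i\in S}q_i(S^*)$, and at strictly less if the lottery uses an item of $[n]\setminus S$. For $i\in S$, (2.1) gives $d_iq_i(S^*)\ge u(S^*)-u((S\setminus\{i\})^*)$. Thus (3.2), with $f(S)=u(S^*)$, yields
$$\begin{aligned}\sum_S\pi(S)\,\mathrm{pay}(S^*)&\le1+s-\sum_Sc(S)\,u(S^*)\\&\le1+s-\sum_Sc(S)\max\{\theta,w(S)\}\ \le\ 1+s-F(\mathbf w).\end{aligned}\tag{3.7}$$
In the second step the term $S=\emptyset$ is unchanged, and all other coefficients are positive. Adding (3.6) and (3.7) with weights $1-\delta$ and $\delta$ proves the upper bound.

If the bound is attained, then every inequality used in (3.7) is tight. So $\theta$ is a minimizer, and (3.5) follows from
$$\max\{\theta,w(S)\}-\max\{\theta,w(S)-w_i\}=\min\{w_i,(w(S)-\theta)^+\}.$$

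*A matching mechanism.* Let $\theta$ be a minimizer, so that $\theta\le w([n])\le1$. Allocate as follows.

- Type $\emptyset$ receives the lottery $\mathbf x$ on $[n]$.
- A type $S\ne\emptyset$ receives any probability distribution on $S$ with $q_i(S)\ge x_i$ for all $i\in S$.
- A type $S^*$ receives the items of $[n]$ according to (3.5), and item $n+1$ with the remaining probability. This is possible because (3.5) gives $q_i(S^*)\le x_i$.

Set the payments so that $u(S)=w(S)$ and $u(S^*)=\max\{\theta,w(S)\}$. Then (3.6) and (3.7) hold with equality. Payments are nonnegative: type $\emptyset$ has utility $0$, and every other type has utility at most $1$ from a lottery worth at least $1$.

It remains to check that a buyer of type $T$ or $T^*$ cannot gain from any report.

*Case 1: The report is $S$.* The lottery does not use item $n+1$, so both types get the same utility. It is $w(T)$ if $S=\emptyset$. Otherwise it is
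$$w(S)-\sum_{i\in S\setminus T}d_iq_i(S)\le w(S\cap T)\le w(T).$$

*Case 2: The report is $S^*$ with $w(S)\le\theta$.* The buyer receives item $n+1$ with certainty. Type $T^*$ gets utility $\theta$, and type $T$ gets $\theta-(1+s)<0$.

*Case 3: The report is $S^*$ with $w(S)>\theta$.* Type $T^*$ gets
$$w(S)-\sum_{i\in S\setminus T}\min\{w_i,\,w(S)-\theta\}.$$
This is at most $\theta$ if one of the minima equals $w(S)-\theta$, and it is $w(S\cap T)\le w(T)$ otherwise. For type $T$, write $\mathbf q=\mathbf q(S^*)$. We have $q_{n+1}\ge\sum_{i\in S}(x_i-q_i)$, a sum of nonnegative terms. Since $1+s>d_i$, type $T$ gets
$$w(S)-\sum_{i\in S\setminus T}d_iq_i-(1+s)q_{n+1}\le w(S)-\sum_{i\in S\setminus T}d_ix_i\le w(T).\qquad∎$$

## 4. An instance with exponentially many lotteries

*Proof of Theorem 1.3.* After halving all values, we have the instance of section 3 with $d_i=1/2$, $s=n/2$, and $p=\delta=1/n^2$. Here $\rho=1/(n^2-1)$, so (3.1) gives $c(\emptyset)=-\rho\pi(\emptyset)$ and $c(S)>\pi(S)$ for $S\ne\emptyset$. In particular, $c(\{i\})>\rho\pi(\emptyset)$. By (3.2) with $f(S)=w(S)$,
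$$\sum_Sc(S)\max\{\theta,w(S)\}=(n+1)p\,w([n])-\rho\pi(\emptyset)\,\theta+\sum_{S\ne\emptyset}c(S)(\theta-w(S))^+.$$
This is strictly decreasing up to $\theta=\min_iw_i$ and strictly increasing afterwards.

All $y_i$ equal $(n^2-1)(\pi(\emptyset)-p)\ge8(1-\frac13-\frac19)$, which exceeds $(n+1)p$. Hence, for some $\alpha>0$,
$$\mathbf y\cdot\mathbf w-F(\mathbf w)=\alpha\,w([n])+\rho\pi(\emptyset)\min_iw_i.$$
The unique best choice of $\mathbf x$ is therefore $(1/n,\dots,1/n)$. By (3.5), in every optimal mechanism and for every $S$ with $|S|\ge2$, the items of $[n]$ used by the lottery of $S^*$ are exactly those of $S$. These $2^n-n-1$ lotteries are distinct. ∎

## 5. Hardness of optimal mechanism design

Throughout this section, $n\ge3$, $p=1/n^3$, and $\gamma=2/p$.

### 5.1. A norm that is hard to evaluate

Replace every ratio $s/d_i$ in (3.1) by $\gamma$, and call the result
$$\bar c(S)=\pi(S)\Big(1+\gamma\,\frac{|S|-np}{1-p}\Big).$$
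This number depends only on $n$ and $|S|$. Since $np\le1/9$, we have $\bar c(S)\ge\pi(S)\ge p^n$ for $S\ne\emptyset$. Moreover,
$$\bar c(\{i\})\ge2(1-np)^2>1,\qquad\sum_{|S|\ge2}\bar c(S)\le(1+\gamma)\sum_S\pi(S)|S|(|S|-1)\le\frac3p\,n^2p^2\le1.\tag{5.1}$$
For $\mathbf w\ge\mathbf 0$, define
$$N(\mathbf w)=\min_{\theta\ge0}\Big(\theta+\sum_{S\ne\emptyset}\bar c(S)(w(S)-\theta)^+\Big),\tag{5.2}$$
and extend $N$ to $\mathbb R^n$ by $N(\mathbf w)=N(|\mathbf w|)$.

By (5.1), the function of $\theta$ in (5.2) has negative slope below $w_{\max}=\max_iw_i$ and nonnegative slope above it. So, for $\mathbf w\ge\mathbf 0$,
$$N(\mathbf w)=w_{\max}+\sum_{|S|\ge2}\bar c(S)(w(S)-w_{\max})^+.\tag{5.3}$$
Together with (5.1), this gives $\|\mathbf w\|_\infty\le N(\mathbf w)\le\|\mathbf w\|_1$.

On $\mathbb R^n_{\ge0}$, (5.2) shows that $N$ is monotone and homogeneous. It is also subadditive there: add the two values of $\theta$ and use $(a+b)^+\le a^++b^+$. Thus $N$ is a norm. Its dual unit ball
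$$K=\{\mathbf y\in\mathbb R^n:\ \mathbf y\cdot\mathbf w\le N(\mathbf w)\text{ for all }\mathbf w\in\mathbb R^n\}$$
is compact, convex, and invariant under sign changes of coordinates. It satisfies
$$B(\mathbf 0,1/n)\subseteq K\subseteq B(\mathbf 0,n)\qquad\text{and}\qquad N(\mathbf w)=\max_{\mathbf y\in K}\mathbf y\cdot\mathbf w.\tag{5.4}$$

**Lemma 5.1.** *Given any weak membership oracle for the bodies $K$, $n\ge3$, every function in #P can be computed in deterministic polynomial time.*

*Proof.* By (5.4) and Fact 2.2, we can evaluate $N$ within $p^n/10$ in polynomial time. Let $g_1,\dots,g_m,t$ be as in Fact 2.1. Solutions of size $1$ can be counted directly, so it suffices to count the solutions of each size $k$ with $2\le k\le m$.

Put $n=m+1$, $M=t+g([m])$, $t'=kM+t$, and $w_i=M+g_i$ for $i\in[m]$. A set $S\subseteq[m]$ has $w(S)=t'$ if and only if $|S|=k$ and $g(S)=t$. For $z\ge t'-1$, the largest entry of $(w_1,\dots,w_m,z)$ is $z$. So (5.3) gives
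$$\phi(z):=N(w_1,\dots,w_m,z)=z+C+\sum_{S\subseteq[m],\ |S|\ge2}\bar c(S)(w(S)-z)^+,$$
where $C$, the contribution of the sets containing $n$, does not depend on $z$.

For an integer $a$, the quantity $(a+1)^+-2a^++(a-1)^+$ is $1$ if $a=0$ and $0$ otherwise. Hence
$$\frac{\phi(t'-1)-2\phi(t')+\phi(t'+1)}{\bar c([k])}$$
is the number of solutions of size $k$. The denominator is an explicit rational that is at least $p^n$. Three evaluations of $N$ therefore give this integer within $0.4$, and we round. ∎

### 5.2. Choices of parameters

We now turn a membership query for $K$ into an instance. For a mechanism, let
$$X=\sum_{i\in[n]}q_i(\emptyset)$$
be the probability that the lowest type receives one of the first $n$ items.

**Lemma 5.2.** *Given $\mathbf y\in\mathbb Q^n_{\ge0}$ and a rational $\epsilon\in(0,1)$, one can compute in polynomial time a rational $\kappa\in(0,1)$ and an instance $I$ as in section 3, with all $d_i>1/2$, such that the following hold.*

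*(a) If $B(\mathbf y,\epsilon)\subseteq K$, then every feasible mechanism earns at most $R_0-\kappa X$, and every optimal mechanism has $X=0$.*

*(b) If $\mathrm{dist}(\mathbf y,K)>\epsilon$, then the optimal revenue is at least $R_0+\kappa$, and every optimal mechanism has $X=1$.*

*The instance satisfies the hypothesis of Lemma 3.1.*

*Proof.* Let $\beta=1+p/\pi(\emptyset)\le25/24$ and $\eta=\epsilon/\big(2n\gamma(1+\|\mathbf y\|_1)\big)$. Define the parameters by
$$\frac1{d_i}=\beta+\eta y_i,\qquad s=\frac\gamma\beta,\qquad\frac\delta{1-\delta}=\eta\,\pi(\emptyset),\qquad\kappa=\frac{\delta\epsilon}{4n}.$$
They have polynomial length, and $1/2<d_i<1$. Substitution shows that the vector (3.4) is the given $\mathbf y$.

Since $s/d_i=\gamma+s\eta y_i$, $s\le\gamma$, and $\rho\le1$, we have
$$|c(S)-\bar c(S)|\le\pi(S)\,\gamma\eta\|\mathbf y\|_1\le\pi(S)\,\frac\epsilon{2n}.$$
So $c(S)>0$ for $S\ne\emptyset$, and Lemma 3.1 applies. Comparing (3.3) with (5.2) at each $\theta$ gives
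$$|F(\mathbf w)-N(\mathbf w)|\le\frac\epsilon{2n}\,w([n])\le\frac\epsilon2\|\mathbf w\|\qquad\text{for }\mathbf w\ge\mathbf 0.\tag{5.5}$$
Also, if $w_i=d_ix_i$ with $\mathbf x\ge\mathbf 0$, then $\|\mathbf w\|\ge x([n])/(2n)$, and thus
$$\delta\cdot\frac\epsilon2\|\mathbf w\|\ge\kappa\,x([n]).\tag{5.6}$$

(a) By (5.4), $N(\mathbf w)\ge\mathbf y\cdot\mathbf w+\epsilon\|\mathbf w\|$ for all $\mathbf w$. Lemma 3.1, (5.5), and (5.6) then bound the revenue by $R_0-\kappa X$. Revenue $R_0$ is achievable, so optimality forces $X=0$.

(b) Let $\mathbf z$ be the point of $K$ nearest to $\mathbf y$, and let $\mathbf w=\mathbf y-\mathbf z$. Then $N(\mathbf w)=\mathbf z\cdot\mathbf w$ by (5.4), so
$$\mathbf y\cdot\mathbf w-N(\mathbf w)>\epsilon\|\mathbf w\|.$$
As $\mathbf y\ge\mathbf 0$, this inequality survives replacing $\mathbf w$ by $|\mathbf w|$. It also survives rescaling $\mathbf w$ so that the numbers $x_i=w_i/d_i$ sum to $1$. By Lemma 3.1, (5.5), and (5.6), some feasible mechanism earns at least $R_0+\kappa$.

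The function $\mathbf y\cdot\mathbf w-F(\mathbf w)$ is thus homogeneous in $\mathbf x$ and has a positive maximum. Every maximizer therefore has $x([n])=1$. ∎

*Proof of Theorem 1.2.* Let $\mathcal A$ be the given algorithm, and let $(\mathbf y,\epsilon)$ be a weak membership query for $K$. We may assume that $\epsilon<1$, since an answer that is valid for a smaller $\epsilon$ is valid for a larger one. By the symmetry of $K$, we may also assume that $\mathbf y\ge\mathbf 0$.

Build $I$ by Lemma 5.2, and run $\mathcal A$ on the lowest type with all random bits set to $0$. Answer no if an item of $[n]$ is allocated, and yes otherwise. This run has positive probability, so the answer is yes in case (a) and no in case (b). We have obtained a deterministic polynomial-time weak membership oracle, and Lemma 5.1 gives $\mathrm P=\mathrm P^{\#\mathrm P}$. ∎

### 5.3. Supports of size exactly 3

Let $I$ and $\kappa$ be as in Lemma 5.2. Let $\tau=\delta p^n$ be the probability of the highest type $[n]^*$. Define $I'$ by drawing the values as in $I$ and then replacing each one, independently, by $1/2$ with probability
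$$\zeta=\frac{\kappa\tau}{3(n+1)(2+s)}.$$
In $I$, all low values are below $1/2$ and all high values are at least $1$. So every support in $I'$ has size exactly 3, and the lowest type is still $\emptyset$.

**Lemma 5.3.** *Every optimal mechanism for $I'$ has $X=0$ in case (a) of Lemma 5.2, and $X>0$ in case (b).*

*Proof.* Call a type *new* if one of its values is $1/2$, and *old* otherwise. The new types have total probability $\xi\le(n+1)\zeta$, so
$$\frac\xi{1-\xi}<\frac{\kappa\tau}{2+s}.\tag{5.7}$$
Conditioned on being old, the type is distributed as in $I$. Fix an optimal mechanism for $I'$. Its restriction to the old types is feasible for $I$; write its revenue in $I$ as $R_0-L$.

(a) Here $L\ge\kappa X$. Let $U$ be the utility of the highest type. Each type pays at most its largest value minus its utility, and type $\emptyset$ pays at most $X$. Therefore $R_0-L\le R_0+X-\tau U$, which gives $U\le2L/(\kappa\tau)$.

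Compare the mechanism with pricing every item at its high value. A new type with some high value pays its largest value under this pricing, and cannot pay more under the mechanism. A new type $\mathbf v$ with no high value has all entries at most $1/2$. The highest type could report $\mathbf v$, so
$$U\ge2\,\mathbf v\cdot\mathbf q(\mathbf v)-\mathrm{pay}(\mathbf v)\ge\mathrm{pay}(\mathbf v).$$
The revenue of the mechanism minus that of the pricing is thus at most $-(1-\xi)L+2\xi L/(\kappa\tau)$. By (5.7), this is negative unless $L=0$. Hence $L=0$, and so $X=0$.

(b) If $X=0$, then $L\ge0$ by Lemma 3.1, and the mechanism earns at most $(1-\xi)R_0+\xi(1+s)$. Offer instead an optimal menu for $I$ with nonnegative prices, which exists by Lemma 3.1. Let each new type choose its favorite lottery or nothing. This earns at least $(1-\xi)(R_0+\kappa)$, which is larger by (5.7), a contradiction. ∎

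*Proof of Theorem 1.1.* Given a weak membership query, reduce to $\mathbf y\ge\mathbf 0$ and $\epsilon<1$ as before, and build $I'$. Ask whether some run of $\mathcal A$ on $I'$ and its lowest type allocates an item of $[n]$. This is an NP question, because all runs have polynomial length. By Lemma 5.3, no such run exists in case (a), and one exists in case (b).

One NP query thus answers the weak membership query. Lemma 5.1 gives $\mathrm P^{\#\mathrm P}\subseteq\mathrm P^{\mathrm{NP}}$, and the reverse inclusion is immediate. ∎

## 6. Conclusions

Both lower bounds of [CDO+22] follow from one revenue formula, and the computational one already holds for two-point distributions. Lemmas 5.1 and 5.2 also show that computing the optimal revenue exactly is #P-hard for support size 2, since that revenue equals $R_0$ in case (a) and exceeds $R_0$ in case (b).

Two nearby problems with support size 2 can be solved in polynomial time: optimal item pricing [CDP+18], and optimal lottery pricing when all items have the same high value [CDO+22, Theorem 1.2]. Our instances show that a single item with a different high value makes the lottery problem hard.
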